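# Inhibition Inferred as Excitation: Limits of Weak-Noise Inference in Phase-Locked Assemblies of Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the interactions between $N$ leaky integrate-and-fire neurons can be inferred from spike times when the noise is weak and the network fires in a stable periodic pattern without simultaneous spikes. We first compute the limit of the Fixed Threshold estimator of Monasson and Cocco, which maximizes the weak-noise log-likelihood. The limit is the true network if and only if the noise-free pattern determines the external currents. For every $N\ge2$ there is an open set of purely inhibitory networks on which every inferred coupling is excitatory.

We then prove a lower bound for all estimators. If a neuron fires fewer than $N$ times per period and its own noise level is unknown, the minimax error on its couplings from $S$ spikes is of order $S^{-1/2}$, with an explicit constant that does not decrease with the noise. One linear regression per neuron attains this constant.

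These results hold for a fixed network started on its pattern, as the noise amplitude $\sigma\to0$ and $S\to\infty$ with $\sigma^2\log S\to0$. For identical suprathreshold neurons with uniform inhibition weaker than the threshold, we also prove the sign reversal for infinitely long recordings.

## 1 Introduction

Inferring the interactions between neurons from their spike times is an old problem (Perkel, Gerstein and Moore, 1967). One approach is to fit a network of stochastic Leaky Integrate-and-Fire (LIF) neurons. The likelihood is then a product of first-passage densities, which can be evaluated numerically (Paninski, Pillow and Simoncelli, 2004; Ladenbauer et al, 2019).

A faster approach keeps only the most likely path of each membrane potential (Paninski, 2006; Cocco, Leibler and Monasson, 2009; Koyama and Paninski, 2010). Monasson and Cocco (2011) developed it into the Fixed Threshold procedure for leaky networks, which they present as exact for vanishing noise. They describe its error as a sampling term of order $\sigma S^{-1/2}$ plus a residual term, and their simulations show the residual term decreasing with the noise.

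Their log-likelihood is indeed the leading term as $\sigma\to0$ for a *fixed* spike train. A recorded train, however, depends on $\sigma$. Noise-free inhibitory networks commonly settle into periodic patterns (Jin, 2002; Catsigeras and Guiraud, 2013), and many networks share the same pattern (Memmesheimer and Timme, 2006). They can then be told apart only through the jitter of the spikes, which disappears with the noise.

In this article we solve the weak-noise inference problem for stable patterns without simultaneous spikes. We characterize when the Fixed Threshold estimator is consistent, and construct networks in which it reverses the sign of every synapse. We then find the best asymptotic accuracy open to any procedure that does not know the noise levels, and give a procedure that reaches it.

## 2 Materials and Methods

### 2.1 Definition of the model

We choose units in which the capacitance, the leak conductance and the threshold equal one. The potentials of the $N\ge2$ neurons obey

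$$
\frac{dV_i}{dt}=-V_i+I_i+\sum_{j\ne i}J_{ij}\sum_k\delta(t-t_{j,k})+\sigma_i\frac{dW_i}{dt},\tag{1}
$$

where $t_{j,k}$ are the spike times of neuron $j$ and the $W_i$ are independent Brownian motions. A neuron fires when its potential reaches 1, and is reset to 0. Unless stated otherwise, $\sigma_i=\sigma$. The convention for simultaneous spikes will play no role. The letter $C$ denotes positive constants that do not depend on $\sigma$ or on the length of the recording.

The inference is done neuron by neuron. We fix $i$ and write its parameters as $\theta=(a,J)$, with $a=I_i-1$ and $J=(J_{ij})_{j\ne i}$. Thus $a$ is the drift at threshold. Trial values are denoted by $\theta'=(a',J')$.

To an inter-spike interval (ISI) $[t_0,t]$ of neuron $i$ we attach

$$
y=e^{t-t_0},\qquad x_j=\sum_{k:\,t_0<t_{j,k}<t}e^{t_{j,k}-t_0},\qquad v=\frac{y^2-1}2,
$$

and the residual $r(\theta')=a'(y-1)+J'\cdot x-1$. If the spike at $t$ is not triggered by an input, integration of (1) gives

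$$
r(\theta)=-\sigma M,\qquad M=\int_{t_0}^te^{s-t_0}\,dW_i(s).\tag{2}
$$

### 2.2 The Fixed Threshold estimator

Replace the noise in (1) with a function $\eta(t)$, and use the parameters $\theta'$ and the recorded inputs. The *action* $\mathcal A(\theta')$ of an ISI is the least value of $\int\eta^2$ for which the potential starts at 0, never exceeds 1, and ends at 1. It is convex in $\theta'$.

The contribution of neuron $i$ to the log-likelihood $L^*$ of Monasson and Cocco is $-\frac12\sum\mathcal A$, summed over its ISIs. The Fixed Threshold estimator $\hat\theta$ is any minimizer of $\sum\mathcal A$.

Dropping the constraint at intermediate times and using the Cauchy–Schwarz inequality gives

$$
\mathcal A(\theta')\ge r(\theta')^2/v.\tag{3}
$$

Equality holds if the path driven by $\eta(s)=-r(\theta')e^{s-t_0}/v$ does not exceed the threshold.

### 2.3 Periodic patterns and their jitter

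A *pattern* is a periodic solution of the noise-free dynamics in which every neuron fires and no two spikes coincide. Each potential, left limits included, is then below 1 except at its own spikes, and all $I_j>1$.

We number the spikes of the pattern in increasing order, with times $\bar t_m$ and $\bar t_0=0$. Spike $m$ is emitted by neuron $i(m)$, whose previous spike has index $m^-$. The interval between these two spikes is called ISI $m$. A period contains $p$ spikes, of which $p_i$ come from neuron $i$. Bars denote values on the pattern.

Setting $t_m=\bar t_m+\sigma\zeta_m$ and linearizing (2) gives

$$
\zeta_m-\zeta_{m^-}=-\sum_{m^-<l<m}\frac{J_{i(m)i(l)}}{I_{i(m)}-1}\,e^{\bar t_l-\bar t_m}(\zeta_l-\zeta_{m^-})+\nu_m\xi_m,\qquad
\nu_m=\frac{\sqrt{\bar v_m}}{(I_{i(m)}-1)\bar y_m},\tag{4}
$$

with independent standard Gaussian variables $\xi_m$. The pattern is *stable* if, for $\xi=0$, the differences $\zeta_m-\zeta_{m-1}$ decay exponentially from every initial condition. With the $\xi_m$ restored, these differences then have a unique law invariant under a shift by one period. It is Gaussian, and we use it below.

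There is a simple sufficient condition for stability: no coupling is positive, and $J_{i(m)i(m-1)}<0$ whenever $i(m)\ne i(m-1)$. Indeed, for $\xi=0$, equation (4) then makes $\zeta_m$ a convex combination of its $p$ predecessors. The weight of $\zeta_{m^-}$ is $I_{i(m)}/((I_{i(m)}-1)\bar y_m)$, and that of $\zeta_{m-1}$ is at least some $\epsilon>0$. The range of $p$ consecutive values therefore shrinks by a factor $1-\epsilon^p$ in each period.

For an ISI $m$ of neuron $i$, define the vector $X_m$ and the matrix $\Gamma$ by

$$
X_{m,j}=\frac1{\sqrt{\bar v_m}}\sum_{m^-<l<m,\ i(l)=j}e^{\bar t_l-\bar t_{m^-}}(\zeta_l-\zeta_{m^-}),\qquad
\Gamma=\frac1{p_i}\sum_m\mathbb E\,X_mX_m^{\sf T}.
$$

The last sum runs over the ISIs of neuron $i$ in one period. The matrix $\Gamma$ does not depend on $\sigma$.

It is also positive definite. Given $u\ne0$, choose an ISI containing a spike $l$ with $u_{i(l)}\ne0$, and take the last such spike. Then $\xi_l$ enters $u\cdot X_m$ with a nonzero coefficient.

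### 2.4 Which parameters does a pattern determine?

Let $K$ be the space of vectors $u\in\mathbb R^{N-1}$ such that $u\cdot\bar x_m$ takes the same value on all ISIs of neuron $i$. Call this value $c(u)$. Then $\dim K\ge N-p_i$.

Any trial value can be written as $\theta'=(\kappa a,\kappa J+u)$, and its residual on the pattern is $u\cdot\bar x_m-(1-\kappa)$. All these residuals vanish exactly when

$$
\theta'=\theta+Du\quad\text{with }u\in K,\qquad Du=\big(-c(u)\,a,\ u-c(u)J\big).\tag{5}
$$

If $u\ne0$, the couplings in (5) differ from $J$. Otherwise $u=c(u)J$ would force $J\cdot\bar x_m=1$, whereas $J\cdot\bar x_m=1-a(\bar y_m-1)<1$.

Let $\mathcal P$ be the set of $u\in K$ for which the noise-free potential with parameters $\theta+Du$, driven by the pattern, never exceeds 1. This set is closed and convex. It contains a neighbourhood of 0 in $K$, because the true potential reaches 1 only at the end of an ISI, with slope $a>0$. Hence the pattern determines the current $I_i$ if and only if $c$ vanishes on $K$.

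We will also use that $u\in\mathcal P$ whenever $\theta+Du$ has $a'>0$ and nonnegative couplings. Such a potential cannot return to 1 after exceeding it.

### 2.5 Locked recordings

A *locked recording* is obtained by starting the noisy network on a stable pattern at time 0 and keeping the ISIs $p<m\le(n+1)p$. Neuron $i$ contributes $S_i=np_i$ ISIs, which fall into $p_i$ classes according to their position in the period. We take the limit

$$
\sigma\to0,\qquad n\to\infty,\qquad\sigma^2\log n\to0.\tag{6}
$$

In particular, $n$ may be any positive power of $1/\sigma$.

Put $\delta_l=t_l-\bar t_l$. The rescaled jitter of ISI $m$ and its Gaussian counterpart are

$$
z_m=\big((\delta_l-\delta_{m^-})/\sigma\big)_{m^-<l\le m},\qquad z^0_m=(\zeta_l-\zeta_{m^-})_{m^-<l\le m}.
$$

Appendix A shows that the firing order is preserved with probability tending to one, and that the following holds in probability:

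**(L)** $\sigma\max_m|z_m|\to0$, and in each class the empirical first and second moments of $z_m$ converge to those of $z_m^0$.

### 2.6 The regression procedure

Dividing (2) by $a$ expresses the end of an ISI in terms of the inputs that precede it. This suggests minimizing

$$
\sum_m\frac{(y_m-1-\alpha+\beta\cdot x_m)^2}{\hat v_m}\tag{7}
$$

over $(\alpha,\beta)$, where $\hat v_m$ is the average of $v$ over the class of ISI $m$. The estimate is $\theta^{\rm reg}=(1/\alpha,\ \beta/\alpha)$. It does not use the noise level. For the whole network it takes $O(SN^2+N^4)$ operations, like one Newton step of the Fixed Threshold procedure.

## 3 Results

### 3.1 Limit of the Fixed Threshold estimator

**Theorem 1.** *For a locked recording of any stable pattern, in the limit (6), $\hat\theta$ converges in probability to $\theta+Du^*$, where $u^*$ is the unique minimizer over $\mathcal P$ of*

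$$
\Phi(u)=(1-c(u))^2+u^{\sf T}\Gamma u .
$$

*The limit equals $\theta$ if and only if $c$ vanishes on $K$. Otherwise the current is underestimated and the vector of couplings is wrong.*

Failure thus occurs whenever the $p_i$ vectors $\bar x_m$ are linearly independent. In particular, it occurs for every neuron that fires once per period.

*Proof.* By passing to subsequences we may assume that (L) holds almost surely. Let $F(\theta')$ be the average of $\mathcal A(\theta')/\sigma^2$ over the ISIs. For bounded $\theta'=(\kappa a,\kappa J+u)$, Taylor's formula gives, uniformly in $m$,

$$
r_m(\theta')=\bar r_m(\theta')+\sigma\phi_m(z_m)+o(\sigma|z_m|).\tag{8}
$$

The form $\phi_m$ is linear, and (4) shows that $\phi_m(z_m^0)=\sqrt{\bar v_m}\,(\kappa\xi_m+u\cdot X_m)$. Note that $\xi_m$ is independent of $X_m$. We establish three facts.

(a) *If $\theta'_\sigma\to\theta'\notin\theta+D\mathcal P$, then $F(\theta'_\sigma)\to\infty$.* In some class the noise-free potential exceeds 1, or misses 1 at the end, by a fixed amount. A noise $\eta$ displaces the potential by at most $(\frac12\int\eta^2)^{1/2}$. The actions in that class are therefore bounded below by a positive constant.

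(b) *If $\theta'_\sigma\to\theta+Du$, then $\liminf F(\theta'_\sigma)\ge\Phi(u)$.* Apply (3), and bound the mean of $r^2$ in each class from below by its variance. By (8) and (L), this variance divided by $\sigma^2\bar v_m$ tends to $(1-c(u))^2+\mathbb E(u\cdot X_m)^2$.

(c) *If $u\in\lambda\mathcal P$ with $0\le\lambda<1$, then $F(\theta+Du)\to\Phi(u)$.* The noise-free potential is affine in the parameters. On the pattern it is therefore strictly below 1 before the end of each ISI, left limits included, and has positive slope at the end. The residuals tend to zero uniformly, so the path described after (3) has the same two properties. Hence (3) is an equality, and (8) applies with $\bar r_m=0$.

Now take a small sphere centred at $\theta+Du^*$. By (a), (b) and compactness, the minimum of $F$ on the sphere has a lower limit strictly larger than $\Phi(u^*)$. By (c), for $\lambda$ close to 1, $F$ is eventually smaller at the interior point $\theta+\lambda Du^*$. Convexity places all minimizers inside the sphere.

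Finally, 0 is interior to $\mathcal P$, and the differential of $\Phi$ at 0 is $-2c$. So $u^*=0$ exactly when $c=0$. Otherwise $\Phi(u^*)<1$, which forces $c(u^*)>0$. ∎

When $p_i=1$ we have $K=\mathbb R^{N-1}$ and $c(u)=u\cdot\bar x$. The unconstrained minimizer of $\Phi$ then gives

$$
\hat a\to\frac a{1+q},\qquad\hat J\to\frac{J+\Gamma^{-1}\bar x}{1+q},\qquad q=\bar x^{\sf T}\Gamma^{-1}\bar x,\tag{9}
$$

provided it lies in $\mathcal P$. By Section 2.4, it does if the couplings in (9) are nonnegative.

### 3.2 Reversal of the signs of the interactions

Place the neurons on a ring, with equal currents $I=1+a>1$ and couplings $J_{i,i+k}=-b_k\le0$. Indices are taken modulo $N$, and $b_{N-1}>0$. Let $h>1$ be the positive root of

$$
ah^N=I+\sum_{k=1}^{N-1}b_kh^k.
$$

In the *splay state*, neuron $m$ fires at time $m\log h$. Just before the $l$-th spike following its reset, the potential of a neuron is $I-d_l$, where $d_l=h^{-l}(I+\sum_{k<l}b_kh^k)$. The splay state is thus a pattern if $d_l>a$ for $1\le l<N$, and it is then stable by Section 2.3.

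This condition holds for all sufficiently weak couplings. It also holds for uniform inhibition $b_k=b\in(0,1)$. In that case $d_{l+1}=(d_l+b)/h$, so $d_l$ moves strictly monotonically from $d_0=I-b>a$ to $d_N=a$.

**Theorem 2.** *Assume that the splay state is a pattern. For a locked recording, in the limit (6),*

$$
\hat J_{i,i+k}\ \longrightarrow\ \frac{a\,\big(b_k+h^{2(N-k)}\,b_{N-k}\big)}{1+a^2h^{2N}-I^2}\quad\text{in probability.}\tag{10}
$$

*Every inhibitory synapse is therefore inferred to be excitatory. For each $N\ge2$ there is a nonempty open set of currents and couplings on which all true couplings are negative and, for locked recordings of a stable pattern, all limiting inferred couplings are positive.*

*Proof.* Put $\Lambda=ah^N>I$. Equation (4) becomes

$$
\zeta_m=\sum_{k=1}^N\pi_k\zeta_{m-k}+\nu\xi_m,\qquad\pi_N=\frac I\Lambda,\qquad\pi_{N-k}=\frac{b_kh^k}\Lambda\quad(1\le k<N),\tag{11}
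$$

with $\sum_k\pi_k=1$. Labelling the presynaptic neurons by $k$, we have

$$
\bar x_k=h^k,\qquad\Gamma_{kl}=\frac{h^{k+l}}{\Lambda^2\nu^2}\,\mathbb E(\zeta_k-\zeta_0)(\zeta_l-\zeta_0).
$$

We compute $\Gamma^{-1}\bar x$ by combining forward and backward prediction errors, as in the Levinson–Durbin recursion (Durbin, 1960). Let

$$
e=\zeta_N-\sum_{k=1}^N\pi_k\zeta_{N-k}=\nu\xi_N,\qquad e'=\zeta_0-\sum_{k=1}^N\pi_k\zeta_k.
$$

For $1\le l<N$ we have $\mathbb E\,e(\zeta_0-\zeta_l)=0$ and $\mathbb E\,e(\zeta_N-\zeta_{N-l})=\nu^2$.

The increments of $\zeta$ form a centred stationary scalar Gaussian sequence. Their law is therefore unchanged when $\zeta_m$ is replaced with $\zeta_{N-m}$. The second identity then gives $\mathbb E\,e'(\zeta_0-\zeta_l)=\nu^2$. Moreover,

$$
e'+\pi_Ne=\sum_{k=1}^{N-1}(\pi_k+\pi_N\pi_{N-k})(\zeta_0-\zeta_k).
$$

Multiplying by $\zeta_0-\zeta_l$ and averaging yields $\nu^2$ for every $l$. This is equivalent to

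$$
(\Gamma^{-1}\bar x)_k=\Lambda^2h^{-k}(\pi_k+\pi_N\pi_{N-k})=a\,h^{2(N-k)}b_{N-k}+I\,b_k.
$$

It follows that $q=\Lambda^2(1-\pi_N^2)=\Lambda^2-I^2$. Substitution into (9) gives (10). These couplings are nonnegative, so (9) applies.

For the last statement, start from a ring with all $b_k>0$. The noise-free map that advances the gaps between spikes by one period is smooth near the pattern, and its derivative has spectral radius below one. By the implicit function theorem, the pattern persists under arbitrary small changes of the currents and couplings. The quantities $\bar x$ and $\Gamma$ vary continuously, so the couplings in (9) remain positive. ∎

As an example, take two neurons with $I=2$ and $J_{12}=J_{21}=-\frac16$. Then $h=\frac32$ and $q=\frac{17}{16}$. The inferred couplings tend to $+\frac{26}{99}$, and the inferred currents to $\frac{49}{33}$.

Directions can be reversed too. On a one-way ring with $N\ge3$, where only $b_{N-1}$ is nonzero, the absent backward synapse is inferred to be $h^{2(N-1)}$ times stronger than the forward one.

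### 3.3 Residual error for infinitely long recordings

Over times beyond the range (6), noise can change the firing order, and the new orders carry new information. For uniform inhibition, this information does not restore the signs.

**Theorem 3.** *Let $N\ge2$, $I_i=I>1$ and $J_{ij}=-b$ with $0<b<1$. Let $h$ and $\Gamma$ be those of the splay state, and put*

$$
H=\sum_{k=1}^{N-1}h^k,\qquad q_\infty=\frac{H^2}{\mathbf 1^{\sf T}\Gamma\mathbf 1},\qquad J_\infty=\frac{q_\infty/H-b}{1+q_\infty}.
$$

*For every $\epsilon>0$, every sufficiently small fixed $\sigma>0$ and every initial state below threshold, almost surely all Fixed Threshold couplings lie within $\epsilon$ of $J_\infty$ once the recording is long enough. Moreover,*

$$
J_\infty\ge\frac{(I-1)\,b}{1+IbH}>0 .
$$

The proof is given in Appendix B. Visiting all firing orders reveals that the couplings are equal. It does not separate their common value from the external current, and the error survives in that direction.

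### 3.4 Best possible accuracy on the inferred parameters

We now consider arbitrary estimators, and treat the noise level of neuron $i$ as unknown. For $u\in K$, put $w=u/\sqrt{S_i}$ and give neuron $i$ the parameters

$$
\theta_u=\frac{(a,\ J+w)}{1+c(w)},\qquad\sigma_i=\frac\sigma{1+c(w)}.\tag{12}
$$

The other neurons are unchanged. By (5), this network has the same pattern when $n$ is large. Let $\mathbb E_u$ refer to its locked recording. Let $Z$ be the Gaussian vector in $K$ with density proportional to $\exp(-\frac12u^{\sf T}\Gamma u)$.

**Theorem 4.** *Consider locked recordings of any stable pattern in the limit (6). Let $\ell\ge0$ be a bounded continuous loss with symmetric convex sublevel sets.*

*(i) Every estimator $\tilde\theta$ based on the spike times satisfies*

$$
\sup_{U\subset K\ \rm finite}\ \liminf\ \max_{u\in U}\ \mathbb E_u\,\ell\big(\sqrt{S_i}\,(\tilde\theta-\theta_u)\big)\ \ge\ \mathbb E\,\ell(DZ).\tag{13}
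$$

*(ii) For each $u\in K$, under the network (12), $\sqrt{S_i}\,(\theta^{\rm reg}-\theta_u)$ converges in law to $DZ$. The regression procedure thus attains (13).*

*(iii) If all currents and noise levels are known, (13) still holds with $K$ replaced by $\ker c$, including in the definition of $Z$. This space has dimension at least $N-1-p_i$.*

The proof is given in Appendix C. The right-hand side of (13) does not contain $\sigma$. If $p_i<N$, then $K\ne\{0\}$ and the coupling part of $DZ$ is nonzero. No procedure can then achieve errors of order $\sigma S^{-1/2}$, or even $o(S^{-1/2})$, uniformly over these networks.

For the rings of Section 3.2, the optimal asymptotic variance of the current is $a^2(a^2h^{2N}-I^2)/n$. For the two-neuron example, the optimal asymptotic variance of a coupling is

$$
\frac{(1+bh)^2\,q}{h^2\,n}=\frac{425}{576\,n}.
$$

The best error bar is about $0.86/\sqrt n$, however weak the noise is.

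## 4 Discussion

We have shown that weak noise guarantees neither the correctness of the Fixed Threshold estimator nor a small sampling error. In locked recordings the first defect can be removed at no extra computational cost. The second is a property of the data.

### 4.1 Origin of the error

The results have a simple interpretation, which is not needed for the proofs. Converting a density for the potential into a density for the spike time brings in the slope $a'$ at threshold. Its logarithm is of order one, and is normally negligible beside $\mathcal A/\sigma^2$. Along the directions that preserve the pattern, however, $\mathcal A/\sigma^2$ is also of order one.

The estimator lowers the action by flattening the approach to threshold, and replaces the lost current with excitatory input. Restoring the slope would add $-2\log(1-c(u))$ to $\Phi$, which moves its minimum back to $u=0$. The mechanism is related to the bias of least squares in simultaneous equations (Haavelmo, 1943).

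### 4.2 Comparison with previous studies

Bibbona et al (2008) showed that a firing threshold biases estimates of the input to a single neuron. Das and Fiete (2020) found systematic errors in inferred connectivity when the fitted model differs from the true one. Matsuki, Kori and Kobayashi (2024) observed wrong signs numerically when fitting an averaged phase model to synchronized oscillators, and traced the errors of that fit to averaging and phase reconstruction. In Theorems 2 and 3 the model is correct, all neurons are recorded, and the spike times are exact.

Mori and Kori (2022) used spike-time fluctuations to infer the coupling of two synchronized oscillators. Van Bussel, Kriener and Timme (2011) reconstructed noise-free LIF networks from linear equations like (2). Casadiego, Maoutsa and Timme (2018) regressed ISIs on the times of preceding inputs. Procedure (7) combines these ideas, and our contribution is the proof of its optimality. The recent correlation method of Wakhloo and Mizera (2026) addresses the complementary case of large asynchronous networks.

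To our knowledge, neither a consistency criterion for the optimal-path estimator nor a sharp minimax bound was available for phase-locked LIF networks.

### 4.3 Range of validity

Our results concern a fixed number of neurons, suprathreshold currents and instantaneous synapses. Spike times must be resolved more finely than their jitter. The lower bound is proved only in the range (6), and does not cover experiments that drive the network away from its pattern. We make no claim about irregular activity, such as the retinal recordings analysed by Monasson and Cocco, or about their Moving Threshold procedure.

## Appendix A. Fluctuations of the spike times around a pattern

We compare the network with an auxiliary chain in which the firing order is imposed. For use in Appendix B, the potentials just after spike 0 may differ from those of the pattern by amounts $\Delta_j$, with $|\Delta_j|\le\Delta$. We set $t_l=\bar t_l$ for $l\le0$.

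By the strong Markov property, successive ISIs of a neuron may be driven by independent Brownian motions. Let $B_m$ drive the ISI which, in the pattern, ends with spike $m$. Put $M_m(s)=\int_0^se^{s'}dB_m(s')$. If $m^-\le0$, the integral starts instead at $s'=-\bar t_{m^-}$, and the constant $e^{-\bar t_{m^-}}\Delta_{i(m)}/\sigma$ is added from then on. Write

$$
\bar T_m=\bar t_m-\bar t_{m^-},\qquad R_m=\sup_{s\le\bar T_m+1}|M_m(s)|.
$$

Given the times $t_l$ with $l<m$, the potential $U_m$ in the absence of a threshold satisfies

$$
e^{t-t_{m^-}}(U_m(t)-1)=(I_{i(m)}-1)(e^{t-t_{m^-}}-1)-1+\sum_{\substack{m^-<l<m\\ t_l\le t}}J_{i(m)i(l)}e^{t_l-t_{m^-}}+\sigma M_m(t-t_{m^-}).\tag{14}
$$

Fix a small $\gamma>0$. The chain is defined by

$$
s_m=t_{m-1}+\bar t_m-\bar t_{m-1}-\gamma,\qquad t_m=\min\Big(s_m+2\gamma,\ \inf\{t\ge s_m:U_m(t)\ge1\}\Big).
$$

Its gaps are always within $\gamma$ of those of the pattern. We abbreviate $M_m=M_m(t_m-t_{m^-})$. Given $B_1,\dots,B_{m-1}$, the duration $t_m-t_{m^-}$ is a stopping time of $B_m$ within $p\gamma$ of $\bar T_m$. Hence

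$$
M_m-M_m(\bar T_m)\ \text{ has conditional mean }0\text{ and conditional variance at most }C\gamma.\tag{15}
$$

For $m>p$, set $\xi_m=-M_m(\bar T_m)/\sqrt{\bar v_m}$. Complete this sequence with independent Gaussians for $m\le p$, and use it to define the stationary solution of (4).

**Lemma.** *There are $c_0>0$ and $\rho<1$ such that the following holds for all small $\gamma$ and all $m_0$. On the event*

$$
\mathcal E=\{\sigma R_m\le c_0\gamma\ \text{ for }1\le m\le m_0+p\},
$$

*the chain and the network have the same first $m_0$ spikes. For $p<m\le m_0$,*

$$
\big\|(z_m-z_m^0)\mathbf 1_{\mathcal E}\big\|_{L^2}\le C\sqrt\gamma+C\rho^m(1+\Delta/\sigma).\tag{16}
$$

*Proof.* Let $\omega_m$ be the range of $\delta_{m-p},\dots,\delta_m$. It is always at most $p\gamma$. We show by induction that, on $\mathcal E$, the time $t_m$ is the first passage of $U_m$ at 1, and

$$
\omega_m\le C\sigma\sum_{l=1}^m\rho^{m-l}R_l.\tag{17}
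$$

Assume this up to $m-1$, so that $\omega_{m-1}\le Cc_0\gamma$. The noise-free part of the right-hand side of (14) increases between inputs. Just before each input it is below a fixed negative constant. At $s_m$ and at $s_m+2\gamma$ it equals, respectively,

$$
\mp(I_{i(m)}-1)\bar y_m\gamma+O(c_0\gamma+\gamma^2).
$$

The noise term is at most $c_0\gamma$ in absolute value. For small $c_0$, the first passage therefore lies strictly between these two times, and (2) holds.

Solve (2) for $t_m$ and expand. The $\delta_m$ obey (4) with $\nu_m\xi_m$ replaced by

$$
f_m=-\sigma\nu_mM_m/\sqrt{\bar v_m}+O\big(\gamma(\omega_{m-1}+\sigma R_m)\big).\tag{18}
$$

Stability gives $\omega_m\le C\Omega_m$, where $\Omega_m=\sum_{l=1}^m\rho_0^{m-l}|f_l|$ and $\rho_0<1$. Thus $\Omega_m\le(\rho_0+C\gamma)\Omega_{m-1}+C\sigma R_m$. This proves (17) with $\rho=(1+\rho_0)/2$ and a constant independent of $c_0\le1$.

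The $t_m$ increase and are true first passages, so the chain solves the network equations. The $p$ extra indices in $\mathcal E$ cover the ISIs still in progress at spike $m_0$.

Finally, $\delta/\sigma-\zeta$ obeys (4) with forcing $f_l/\sigma-\nu_l\xi_l$. For $l>p$, equations (15), (17) and (18) bound the $L^2$ norm of this forcing on $\mathcal E$ by $C\sqrt\gamma+C\rho^l\Delta/\sigma$. The initial range has norm at most $C(1+\Delta/\sigma)$. Stability now gives (16). ∎

For a locked recording, take $\Delta=0$, $m_0=(n+1)p$ and $\gamma=(\sigma^2\log n)^{1/4}\to0$. The $R_m$ have Gaussian tails, so

$$
\mathbb P(\mathcal E^c)\le Cn\exp\big(-\log n/(C\gamma^2)\big)\to0.
$$

Property (L) follows from (16), the Cauchy–Schwarz inequality and the ergodic theorem for $z^0_m$.

The same conclusions hold for the networks (12). They have the same pattern, and their parameters add only a term $o(1)(\omega_{m-1}+\sigma R_m)$ to (18).

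## Appendix B. Infinitely long recordings

This Appendix proves Theorem 3. We assume $\sigma\le1$ and write $g_m=t_m-t_{m-1}$ for the gaps between the spikes of the network.

### B.1 Existence of the mean action

Just after a spike, all potentials are at most $1-b$. Hence, given the past, $\mathbb P(g_m<s)\le Ce^{-1/(Cs)}$.

Until the next spike, the neuron that has just fired has potential $I(1-e^{-t})+\sigma O(t)$, where $O$ is a standard Ornstein–Uhlenbeck process. The gap thus ends no later than the first zero of $O$ after time $\log(I/a)$. Consequently $g_m+1/g_m$ has a bounded conditional second moment, uniformly in $\sigma$ and in the past.

The same bounds show that $\mathbb E[e^{-g_m}\mid\text{past}]\le\rho_1<1$. For $\Psi_m=\max_j|V_j(t_m^+)|$, integration of (1) then gives

$$
\mathbb E[\Psi_m\mid\text{past}]\le\rho_1\Psi_{m-1}+C.
$$

The next label, gap and potentials have a joint density, which is a product of a first-passage density and killed Ornstein–Uhlenbeck densities. It is positive and continuous. The transition laws from each set $\{\Psi\le R\}$ therefore have a common nonzero minorant.

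These drift and minorization conditions imply positive Harris recurrence (Meyn and Tweedie, 2009, Chapters 15 and 17). There is a unique invariant law, it satisfies $\mathbb E\Psi\le C$, and the ergodic theorem holds from every initial state. By uniqueness, this law is symmetric under permutations of the neurons. We work under it from now on.

For any $\theta'$, consider the path that is linear on each gap and equals $-\max_j|J'_j|$ just before each input. It is admissible, so

$$
\mathcal A(\theta')\le C(\theta')\sum_l(g_l+1/g_l),\tag{19}
$$

where the sum runs over the gaps in the ISI. The empirical mean of $\mathcal A/\sigma^2$ thus converges almost surely to the finite function

$$
F_\sigma(\theta')=\sigma^{-2}\,\mathbb E[\mathcal A_0(\theta')\mid i(0)=i].
$$

By convexity the convergence is locally uniform.

### B.2 Concentration on the splay states

Let $G_m$ be the event that spikes $m-N,\dots,m-1$ come from distinct neurons, that $i(m)=i(m-N)$, and that the $N$ gaps up to spike $m$ are within $\sqrt\sigma$ of $\log h$. We show that $\mathbb P(G_m^c)=O(\sigma^8)$.

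Put $O_j(t)=\int_{t_0}^te^{s-t}dW_j(s)$ and $\varepsilon=\sigma^{3/4}$. With probability $1-O(\sigma^8)$, we have $\Psi_0\le\sigma^{-8}$ and $\sigma|O_j|\le\varepsilon$ for all $j$ during a time $\sigma^{-2}$. On this event the gaps lie in a fixed interval $[g_-,g_+]\subset(0,\infty)$.

Consider the variables $\tilde V_j=V_j-\sigma O_j$. Between spikes their differences decay as $e^{-t}$. A firing neuron is within $2\varepsilon$ of their maximum, and drops by $1-b$ relative to the others. A spike thus changes their range $d$ into at most $\max(d,\,1-b+2\varepsilon)$. After $O(\log(1/\sigma))$ spikes, the range just before each spike is at most $(1-b+2\varepsilon)e^{-g_-}$.

From then on, a firing neuron lands below all the others by a fixed margin. During the next $N-1$ gaps, it remains more than $2\varepsilon$ below any neuron that has not yet fired. It cannot emit any of the next $N-1$ spikes, so the firing order is cyclic.

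With $\delta_m=t_m-m\log h$, equation (2) now reads

$$
\delta_m=\log\sum_{k=1}^N\pi_ke^{\delta_{m-k}}+O(\varepsilon).
$$

All $\pi_k$ are positive and the gaps are bounded. By the mean value theorem, the first term is a convex combination of the $\delta_{m-k}$ with weights bounded below. Their range therefore decreases geometrically to $O(\varepsilon)$. At spike $m_0=\lceil1/\sigma\rceil$, the potentials are within $C\varepsilon$ of a splay state.

Apply the Markov property at this spike, and then the Lemma with $\Delta=C\varepsilon$ and $\gamma=\sqrt\sigma$. We obtain $\mathbb P(G_{2m_0}^c)=O(\sigma^8)$. By (16), the first and second moments of $z_{2m_0}$ on $G_{2m_0}$ converge to those of $z^0$. The exceptional events do not affect these limits, because $|z|\le C\sigma^{-1/2}$ on $G_{2m_0}$. By stationarity, both statements hold for $G_0$.

It remains to bound the contribution of the other ISIs. Let $m_+$ be the first index $m\ge0$ with $i(m)=i$. If $G_0,\dots,G_N$ all hold, so does $G_{m_+}$. Using (19), stationarity and the Cauchy–Schwarz inequality,

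$$
\mathbb E[\mathcal A_0(\theta');\,i(0)=i,\,G_0^c]\le C(\theta')\,\mathbb E[g_0+1/g_0;\,G_{m_+}^c]=O(\sigma^4).
$$

These ISIs add a nonnegative term to $F_\sigma$, which tends to zero for each $\theta'$.

By symmetry, on $G_0$ the $(N-1)!$ input orders are equally likely and independent of the gaps. Take these orders as the classes. Then $F_\sigma$ satisfies (a)–(c) of Section 3.1, with $\bar x$ ranging over the permutations of $(h,\dots,h^{N-1})$ and $\Gamma$ averaged over permutations.

The powers of $h$ are distinct, so $K$ is now the line spanned by $\mathbf 1$. On this line,

$$
\Phi(s\mathbf 1)=(1-sH)^2+s^2\,\mathbf 1^{\sf T}\Gamma\mathbf 1.
$$

The minimum gives the slope $a/(1+q_\infty)$ and the couplings $J_\infty$. It lies in $\mathcal P$ because $J_\infty>0$, as shown next. The sphere argument of Section 3.1 applies to $F_\sigma$ for small $\sigma$, and then to the empirical mean by locally uniform convergence.

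### B.3 Sign of the limit

Start (11) from $\zeta_m=0$ for $m\le0$, and put $\mu_m=\sum_k\pi_k\zeta_{m-k}$. The variance $\mathbb E\zeta_m^2$ is a partial sum of squared impulse responses, so it is nondecreasing. Since

$$
\mathbb E\zeta_m^2=\nu^2+\sum_k\pi_k\,\mathbb E\zeta_{m-k}^2-\mathbb E\sum_k\pi_k(\zeta_{m-k}-\mu_m)^2,
$$

the last expectation is at most $\nu^2$. Applying the Cauchy–Schwarz inequality to the terms $k<N$ gives

$$
\sum_k\pi_k(\zeta_{m-k}-\mu_m)^2\ge\frac{\pi_N}{1-\pi_N}(\mu_m-\zeta_{m-N})^2.
$$

Here $\mu_m-\zeta_{m-N}=b\nu\,\mathbf 1\cdot X_m$ and $(1-\pi_N)/\pi_N=bH/I$. Letting $m\to\infty$, we find $b^2\,\mathbf 1^{\sf T}\Gamma\mathbf 1\le bH/I$, that is, $q_\infty\ge IbH$. As $J_\infty$ increases with $q_\infty$, this gives the stated bound. ∎

## Appendix C. Lower bound and optimality of the regression

This Appendix proves Theorem 4. Under each network (12), the recording coincides with the chain of Appendix A with probability tending to one. The loss is bounded, so we may work with the chain.

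We use the following fact twice. If a martingale has conditionally Gaussian increments and its total conditional covariance converges in probability to $\Gamma$, then it converges in law to $\mathcal N(0,\Gamma)$. This follows by embedding each linear projection in a Brownian motion.

### C.1 The lower bound

For each ISI of neuron $i$, reveal to the observer the additional variable

$$
Y_m=\frac{1-U_m(s_m)}{\sigma_i}.
$$

A lower bound for this better informed observer applies to every estimator based on the spikes.

After time $s_m$, the process $Y=(1-U_m)/\sigma_i$ obeys

$$
dY=-\Big(Y+\frac{I_i-1}{\sigma_i}\Big)dt-dB_m.
$$

The family (12) keeps $(I_i-1)/\sigma_i$ fixed. Given the past and $Y_m$, the law of $t_m$ is therefore independent of $u$. So are the conditional laws of the spikes of the other neurons. Only the $Y_m$ contribute to the likelihood ratio.

By (14) and the identity $c(w)=w\cdot\bar x_m$,

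$$
-e^{s_m-t_{m^-}}Y_m=\frac{a(e^{s_m-t_{m^-}}-1)+J\cdot x_m-1}\sigma+\frac{w\cdot(x_m-\bar x_m)}\sigma+M_m(s_m-t_{m^-}).
$$

Given the past, the last term is a centred Gaussian with variance $v'_m=\bar v_m+O(\gamma)$. For the single ISI in progress at time 0 the variance is different but bounded below, and its contribution is negligible.

Put $\hat X_m=(x_m-\bar x_m)/(\sigma\sqrt{v'_m})$. The log-likelihood ratio is exactly

$$
\log\frac{d\mathbb P_u}{d\mathbb P_0}=\frac1{\sqrt{S_i}}\sum_m(u\cdot\hat X_m)\,\xi'_m-\frac1{2S_i}\sum_m(u\cdot\hat X_m)^2,
$$

where, under $\mathbb P_0$, each $\xi'_m$ is standard Gaussian given the past. By (L), $S_i^{-1}\sum_m\hat X_m\hat X_m^{\sf T}\to\Gamma$ in probability. Hence

$$
\log\frac{d\mathbb P_u}{d\mathbb P_0}=u\cdot\Xi-\tfrac12u^{\sf T}\Gamma u+o_{\mathbb P}(1),\qquad\Xi\Rightarrow\mathcal N(0,\Gamma).\tag{20}
$$

We also have $\sqrt{S_i}(\theta_u-\theta)\to Du$. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that these two properties, for $u$ in a linear space $K$ and a linear map $D$, imply (13). This proves (i).

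If $c(u)=0$, the family (12) changes only the couplings. Restricting the argument to $\ker c$ proves (iii).

### C.2 The regression procedure

We write the proof for the unperturbed network. For (12) it is the same, with $a$, $J$ and $\sigma$ replaced by their perturbed values.

Change variables in (7) through

$$
(a\beta-J,\ a\alpha-1)=S_i^{-1/2}\big[(f,c(f))+\sigma(k,k_0)\big],
$$

where $f\in K$ and $(k,k_0)$ is orthogonal to all pairs $(f,c(f))$. By (2),

$$
\frac a\sigma\,(y_m-1-\alpha+\beta\cdot x_m)=-M_m+\frac1{\sqrt{S_i}}\Big[f\cdot\frac{x_m-\bar x_m}\sigma+k\cdot x_m-k_0\Big].
$$

By (L), the quadratic part of the rescaled objective converges to

$$
f^{\sf T}\Gamma f+\frac1{p_i}\sum_{\rm classes}\frac{(k\cdot\bar x_m-k_0)^2}{\bar v_m}.
$$

There is no cross term, because the limiting jitter is centred. This form is positive definite, since the second sum vanishes only when $(k,k_0)$ is itself a pair $(f,c(f))$.

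In the linear part, the weights are constant within each class and converge to $1/\bar v_m$. The vector $x_m$ is determined by $B_1,\dots,B_{m-1}$. By (15), we may therefore replace $M_m$ with the Gaussian variable $M_m(\bar T_m)$, at a cost that tends to zero in probability. The coefficient of $(k,k_0)$ is bounded in probability, and the coefficient of $-2f$ satisfies

$$
\frac1{\sqrt{S_i}}\sum_m\frac{M_m\,(x_m-\bar x_m)}{\sigma\,\hat v_m}\ \Rightarrow\ \mathcal N(0,\Gamma).
$$

The minimizer thus has $f\Rightarrow Z$ and $\sigma(k,k_0)\to0$. Since $\theta^{\rm reg}=(a,a\beta)/(a\alpha)$, we conclude that

$$
\sqrt{S_i}\,(\theta^{\rm reg}-\theta)=Df+o_{\mathbb P}(1)\ \Rightarrow\ DZ .
$$

This proves (ii). ∎
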